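\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\boldsymbol{A}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\CC}{\boldsymbol{C}}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\GG}{\boldsymbol{G}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\PP}{\boldsymbol{P}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\hh}{\boldsymbol{h}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\0}{\boldsymbol{0}}
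\newcommand{\1}{\boldsymbol{1}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\MAR}{\mathrm{MAR}}
\newcommand{\xm}{x_{\min}}

\begin{document}

\title{The Exact Noise Threshold for Support Recovery with Generalized Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized orthogonal matching pursuit (gOMP) estimates a $K$-sparse signal $\x$ from $\y=\A\x+\vv$ by selecting $N$ columns of $\A$ at a time. Wen, Zhou, Li and Tang proved that $K$ iterations capture the support of $\x$ if $\delta_{NK+1}<1/\sqrt{K/N+1}$ and the signal-to-noise ratio (SNR) exceeds a bound that diverges at the end of this range. We determine the exact noise threshold, for every $N\geq2$, on a range of restricted isometry constants that does not depend on $K$. The range contains $\delta_{NK+1}\leq1/15$ for $N=2$ and $\delta_{NK+1}\leq1/8$ for $N=3$, and its endpoint tends to $1$ at the optimal rate $N^{-2/3}$. On this range, the worst-case noise norm that gOMP tolerates, relative to the smallest nonzero entry of $\x$, is the same for $K$-sparse signals as for $1$-sparse signals. We give its value and show that the resulting SNR condition has the best possible constant. If only the $K$ largest entries of its output are kept, gOMP identifies the support at every noise level at which any decoder can guarantee to do so. We also find, for all $N$ and $K$, the exact threshold for selecting a correct index in every iteration.
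\end{abstract}

\section{Introduction}

Compressed sensing \cite{CanT05,Don06} is concerned with measurements of the form
\begin{equation}\label{e:model}
\y=\A\x+\vv,
\end{equation}
in which the matrix $\A\in\mathbb{R}^{m\times n}$ is known, the signal $\x$ has at most $K$ nonzero entries, and $\vv$ is noise. A basic task is to locate the support $\Omega$ of $\x$. Guarantees for this task are often stated through the restricted isometry property (RIP) \cite{CanT05}. The restricted isometry constant (RIC) $\delta_t$ of $\A$ is the least number for which every $t$-sparse vector $\uu$ obeys
\[
(1-\delta_t)\|\uu\|_2^2\leq\|\A\uu\|_2^2\leq(1+\delta_t)\|\uu\|_2^2 .
\]

Orthogonal matching pursuit (OMP) \cite{TroG07} adds one index to its estimate of $\Omega$ in each iteration. Generalized OMP (gOMP) \cite{WanKS12,LiuT12} adds $N$ indices, as shown in Algorithm~\ref{a:gOMP}. We say that gOMP \emph{recovers $\Omega$ in $K$ iterations} if $\Omega\subseteq S_K$. We let all $K$ iterations run; a stopping test on the residual would only truncate the run. Our sufficient conditions hold however ties are broken.

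\begin{algorithm}[h]
\caption{gOMP}\label{a:gOMP}
Input: $\y$, $\A$, and positive integers $K,N$ with $NK+1\leq\min\{m,n\}$.\\
Initialize: $S_0=\emptyset$, $\rr^0=\y$.
\begin{algorithmic}[1]
\FOR{$k=1,\ldots,K$}
\STATE Let $W_k$ consist of $N$ indices $i\notin S_{k-1}$ with the largest values of $|\A_i^T\rr^{k-1}|$.
\STATE Set $S_k=S_{k-1}\cup W_k$.
\STATE Let $\hat{\x}^k$ minimize $\|\y-\A\uu\|_2$ over the vectors $\uu$ supported on $S_k$.
\STATE Set $\rr^k=\y-\A\hat{\x}^k$.
\ENDFOR
\end{algorithmic}
Output: $S_K$ and $\hat{\x}^K$.
\end{algorithm}

Write $\xm=\min_{i\in\Omega}|x_i|$. As in \cite{Wan15,WenZLT17}, the signal-to-noise ratio and the minimum-to-average ratio are
\[
\SNR=\frac{\|\A\x\|_2^2}{\|\vv\|_2^2},\qquad \MAR=\frac{K\xm^2}{\|\x\|_2^2},
\]
with $\SNR=+\infty$ when $\vv=\0$. Improving on \cite{WanKS12,LiuT12,SatDC13}, Wen, Zhou, Li and Tang \cite{WenZLT17} showed that gOMP selects a correct index in every iteration, until $\Omega$ is exhausted, if
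\begin{equation}\label{e:old}
\delta_{NK+1}<\frac{1}{\sqrt{K/N+1}}
\quad\text{and}\quad
\SNR\cdot\MAR>\frac{2K(1+\delta_{NK+1})^2}{\big(1-\sqrt{|\Omega|/N+1}\,\delta_{NK+1}\big)^2}.
\end{equation}
Chen and Ge \cite{CheG16} obtained the same RIC bound and showed that the first iteration can fail when it is attained. For $N=1$ the bound is due to Mo \cite{Mo15}. Sufficient noise conditions for $N=1$ are given in \cite{Wan15,WenZWTM17,LiuFL17}, and the first two of these papers also give necessary ones, which do not match the sufficient ones.

A second line of work, which includes Zhang's analysis of OMP \cite{Zha11}, allows some iterations to fail and obtains RIC bounds that are free of $K$. Xu \cite{Xu12} proved recovery in $K$ iterations under $\delta_{9K}\leq1/10$ for an absolute constant $N\leq8$. Wang, Kwon, Li and Shim \cite{WanKLS16} proved that if $\delta_{\max\{9,N+1\}K}\leq1/8$, then the error after $\max\{K,\lfloor8K/N\rfloor\}$ iterations is at most $C\|\vv\|_2$. For $N\geq8$ this recovers $\Omega$ in $K$ iterations when $\xm>C\|\vv\|_2$. The constant is large: their estimate is $C\leq52$ when the RIC is at most $0.05$.

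The purpose of this paper is to find the exact noise threshold. Let $\delta_{NK+1}\leq\delta<1$ and $\kappa=(1+\delta)/(1-\delta)$. The quantities $\psi_\ell$ and $N_0(\delta)$ below are defined in \eqref{e:psi} and \eqref{e:N0}, and they do not involve $K$. Our results are as follows.
\begin{itemize}
\item If $N\geq N_0(\delta)$, then gOMP recovers $\Omega$ in $K$ iterations whenever $\|\vv\|_2<\psi_1\xm$, and hence whenever $\SNR\cdot\MAR>K(1+\delta)/\psi_1^2$. For every $K\geq2$, both constants are best possible (Theorems~\ref{t:main} and~\ref{t:sharp}). This is the main result. The threshold satisfies
\begin{equation}\label{e:bracket}
K\kappa\,\frac{N+1}{N}\leq\frac{K(1+\delta)}{\psi_1^2}\leq K\kappa\,\frac{N+1}{N+1-\kappa}.
\end{equation}
\item The hypothesis $N\geq N_0(\delta)$ admits $N=2$. Every fixed $\delta<1$ is admitted once $N$ is of order $\kappa^{3/2}$, and this order cannot be lowered (Theorem~\ref{t:range}).
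\item Under the same hypothesis, gOMP followed by one pruning step has the best worst-case noise tolerance of all decoders (Corollary~\ref{c:minimax}).
\item On the whole RIC range of \eqref{e:old}, the exact condition for a correct selection in every iteration is $\|\vv\|_2<\min\{\psi_1,\psi_{|\Omega|}\}\xm$. In particular, the factor $2$ in \eqref{e:old} can be replaced by $1+1/N$ (Theorems~\ref{t:every} and~\ref{t:sharp}).
\end{itemize}

Section~\ref{s:lemmas} fixes the notation and collects elementary facts. Section~\ref{s:main} contains the results, Section~\ref{s:num} evaluates them in examples, and Section~\ref{s:con} concludes. The longer proofs are in the appendices.

\section{Notation and Useful Lemmas}\label{s:lemmas}

\subsection{Notation}

We assume $\x\neq\0$. For an index set $S$, we write $\A_S$ and $\x_S$ for the corresponding columns and entries, and $\PP_S^\perp$ for the orthogonal projector onto the orthogonal complement of the range of $\A_S$. The vector $\1$ has all entries equal to one, and $\e_1$ is the first coordinate vector. For a run of gOMP, put
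\[
\Gamma_k=\Omega\setminus S_k,\qquad \g^k=\A^T\rr^k,\qquad R_k=\|\rr^k\|_2^2 .
\]
The vector $\g^k$ vanishes on $S_k$.

Throughout, $0<\delta<1$, $\mu=1-\delta$, $L=1+\delta$ and $\kappa=L/\mu$. For $\ell\geq1$ define
\begin{equation}\label{e:psi}
\psi_\ell=\sqrt{\frac{\ell N}{\ell+N}}\;\min_{|s|\leq\delta}\frac{1+s-\sqrt{(\ell/N)(\delta^2-s^2)}}{\sqrt{1+s}},
\end{equation}
and let
\begin{equation}\label{e:N0}
N_0(\delta)=
\begin{cases}
(1+\delta)^2/(1-\delta^{2/3})^3, & 0<\delta\leq1/3,\\[2pt]
\tfrac92\,\kappa^{3/2}, & 1/3<\delta<1.
\end{cases}
\end{equation}
In the first case $N_0(\delta)\geq\kappa^2$. In both cases, therefore,
\begin{equation}\label{e:N0kappa}
N_0(\delta)\geq2\kappa-1>1 .
\end{equation}

\subsection{Useful lemmas}

The RIC is nondecreasing in its order. If $\delta_{|T|}\leq\delta$, then $\|\A_T^T\A_T-\I\|_2\leq\delta$ and $\|\A_T^T\|_2^2\leq L$. We use these facts without comment. If $\delta_K\leq\delta$, then $\|\A\x\|_2^2\leq L\|\x\|_2^2$, so for any $\psi>0$,
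\begin{equation}\label{e:convert}
\SNR\cdot\MAR>KL/\psi^2\quad\Longrightarrow\quad\|\vv\|_2<\psi\xm .
\end{equation}

The first lemma is standard; compare \cite{Wan15,WanKLS16}.

\begin{lemma}\label{l:basic}
Let $\delta_{NK+1}\leq\delta$ and $0\leq k<K$, and write $S=S_k$.
\begin{enumerate}
\item[(a)] The RIC of order $N(K-k)+1$ of $\B=\PP_S^\perp\A_{S^c}$ is at most $\delta$. Iterations $k+1,\ldots,K$ form a run of gOMP for the matrix $\B$ and the data $\rr^k=\B\x_{S^c}+\PP_S^\perp\vv$.
\item[(b)] $R_k-R_{k+1}\geq\|\g^k_{W_{k+1}}\|_2^2/L$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We have $\|\B\uu\|_2\leq\|\A_{S^c}\uu\|_2$, and $\B\uu=\A_{S^c}\uu-\A_S\uu'$ for some $\uu'$. These give the upper and the lower RIP bound for $\B$. For $T\subseteq S^c$, the vector $\PP_{S\cup T}^\perp\y$ is the least squares residual of $\rr^k$ on the columns $\PP_S^\perp\A_T$, and it has the same inner product with $\A_i$ as with $\PP_S^\perp\A_i$. This proves (a). For (b), let $W=W_{k+1}$ and expand the right side of $R_{k+1}\leq\|\rr^k-\A_W\g^k_W/L\|_2^2$.
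\end{IEEEproof}

\begin{lemma}\label{l:psi}
The numbers $\psi_\ell$ have the following properties.
\begin{enumerate}
\item[(a)] $\psi_\ell\geq\min\{\psi_1,\psi_t\}$ for $1\leq\ell\leq t$.
\item[(b)] If $\delta\sqrt{\ell/N+1}<1$, then $\psi_\ell\geq\big(1-\delta\sqrt{\ell/N+1}\big)/\sqrt{(1+1/N)L}$.
\item[(c)] $\psi_1\leq\sqrt{\mu N/(N+1)}$. If $\kappa\leq N+1$, then $\psi_1\geq\sqrt{\mu(N+1-\kappa)/(N+1)}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Substituting $\ell=N\tan^2\theta$ with $0<\theta<\pi/2$ gives
\[
\psi_\ell=\sqrt N\min_{|s|\leq\delta}\Big(\sqrt{1+s}\,\sin\theta-\sqrt{\tfrac{\delta^2-s^2}{1+s}}\,(\sec\theta-\cos\theta)\Big).
\]
This is a minimum of concave functions of $\theta$. It is therefore concave, and its least value on an interval is at an endpoint.

(b) By the Cauchy--Schwarz inequality, the numerator in \eqref{e:psi} is at least $1-\delta\sqrt{\ell/N+1}$. Also $1+s\leq L$ and $\ell N/(\ell+N)\geq N/(N+1)$.

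(c) The choice $s=-\delta$ gives the upper bound. For the lower bound, let $z=1+s\in[\mu,L]$. Then $\delta^2-s^2=(z-\mu)(L-z)\leq(\kappa-1)z(z-\mu)$, so
\[
\sqrt{N+1}\,\psi_1\geq\min_z\big(\sqrt{Nz}-\sqrt{(\kappa-1)(z-\mu)}\big).
\]
By the Cauchy--Schwarz inequality, $\sqrt{(\kappa-1)(z-\mu)}+\sqrt{(N+1-\kappa)\mu}\leq\sqrt{Nz}$, and the claim follows.
\end{IEEEproof}

For $N\geq N_0(\delta)$, part (c) and \eqref{e:N0kappa} give $\psi_1>0$ and \eqref{e:bracket}.

\section{Main results}\label{s:main}

The sufficient conditions rest on two lemmas. The first concerns a single iteration.

\begin{lemma}\label{l:one}
Let $\ell=|\Omega|$. If $\delta_{\ell+N}\leq\delta$ and $\|\vv\|_2<\psi_\ell\xm$, then $S_1\cap\Omega\neq\emptyset$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{ap:one}.
\end{IEEEproof}

The proof tests the correlations against a combination of $\x$ and a sign vector on the selected indices. This device comes from \cite{Mo15} for $N=1$ and from \cite{WenZLT17,CheG16} for general $N$. In \cite{WenZLT17,CheG16} the signal term and the noise term are bounded separately. Here they are bounded through the same parameter $s$, which makes the estimate exact.

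For fixed $\delta$ and $N$, the number $\psi_\ell$ is negative when $\ell$ is large, and an iteration may then select no correct index. The second lemma is the key step. It shows that gOMP makes up for such failures, at a noise level at least as large as the one that can defeat it on a $1$-sparse signal.

\begin{lemma}\label{l:catch}
Let $|\Omega|=K\geq2$, $\delta_{NK+1}\leq\delta$ and $N\geq N_0(\delta)$. If
\begin{equation}\label{e:weak}
\|\vv\|_2^2<\frac{N}{N+1}\,\mu\,\xm^2,
\end{equation}
then $|S_k\cap\Omega|\geq k$ for some $k$ with $1\leq k\leq K$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{ap:catch}.
\end{IEEEproof}

Lemma~\ref{l:one} alone already sharpens \eqref{e:old}.

\begin{theorem}\label{t:every}
Let $N\geq1$ and $\delta_{NK+1}\leq\delta<1/\sqrt{K/N+1}$. If
\begin{equation}\label{e:every}
\|\vv\|_2<\min\{\psi_1,\psi_{|\Omega|}\}\,\xm,
\end{equation}
then every iteration of gOMP selects a new index of $\Omega$ as long as one remains. Condition \eqref{e:every} holds in particular if
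\[
\SNR\cdot\MAR>\frac{(1+1/N)K(1+\delta)^2}{\big(1-\sqrt{|\Omega|/N+1}\,\delta\big)^2}.
\]
\end{theorem}

\begin{IEEEproof}
Suppose that the first $k\geq0$ iterations were successful and that $\ell=|\Gamma_k|\geq1$. Then $\ell\leq K-k$, so $\ell+N\leq N\ell+1\leq N(K-k)+1$. By Lemma~\ref{l:psi}(a), $\|\PP_{S_k}^\perp\vv\|_2<\psi_\ell\xm$. Hence Lemma~\ref{l:one} applies to the problem in Lemma~\ref{l:basic}(a), and iteration $k+1$ is successful. The last assertion follows from Lemma~\ref{l:psi}(b) and \eqref{e:convert}.
\end{IEEEproof}

Lemma~\ref{l:catch} lets us remove $K$ from the bound on the RIC and $\psi_{|\Omega|}$ from the bound on the noise.

\begin{theorem}\label{t:main}
Let $\delta_{NK+1}\leq\delta$ and $N\geq N_0(\delta)$. Then gOMP recovers the support of any $K$-sparse signal $\x$ from \eqref{e:model} in $K$ iterations if
\begin{equation}\label{e:main}
\|\vv\|_2<\psi_1\xm,\qquad\text{where}\quad
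\psi_1=\min_{|s|\leq\delta}\frac{\sqrt N(1+s)-\sqrt{\delta^2-s^2}}{\sqrt{(N+1)(1+s)}}.
\end{equation}
In particular, it does so if
\begin{equation}\label{e:mainSNR}
\sqrt{\SNR}>\frac{\sqrt{K(1+\delta)}}{\psi_1\sqrt{\MAR}}.
\end{equation}
Under either condition, $\|\hat{\x}^K-\x\|_2\leq\|\vv\|_2/\sqrt{1-\delta}$.
\end{theorem}

\begin{IEEEproof}
We prove $\Omega\subseteq S_K$ by induction on $|\Omega|$. Since $S_{|\Omega|}\subseteq S_K$, we may assume for this purpose that $K=|\Omega|$. The case $K=1$ is Lemma~\ref{l:one}.

Let $K\geq2$. By Lemma~\ref{l:psi}(c), \eqref{e:main} implies \eqref{e:weak}. Lemma~\ref{l:catch} then gives a $k\geq1$ with $|\Gamma_k|\leq K-k$. If $\Gamma_k$ is empty, we are done. Otherwise consider the problem in Lemma~\ref{l:basic}(a). Its signal is $(K-k)$-sparse with nonzero entries of magnitude at least $\xm$, its noise has norm at most $\|\vv\|_2$, and its RIC of order $N(K-k)+1$ is at most $\delta$. By the induction hypothesis, the remaining $K-k$ iterations select all of $\Gamma_k$.

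Condition \eqref{e:mainSNR} implies \eqref{e:main} by \eqref{e:convert}. Finally, when $\Omega\subseteq S_K$, the vector $\A(\hat{\x}^K-\x)$ is an orthogonal projection of $\vv$ and $\hat{\x}^K-\x$ is $NK$-sparse. This gives the error bound.
\end{IEEEproof}

\begin{remark}
We have $N_0(1/15)<2$ and $N_0(1/8)=3$. Thus the value $1/8$, which gives $K$ iterations in \cite{WanKLS16} for $N\geq8$, is sufficient for every $N\geq3$ at the order $NK+1$ used in \eqref{e:old}. There is no conflict with the example in \cite{CheG16}, which shows only that the first iteration can fail.
\end{remark}

The next theorem shows that the noise conditions in both theorems are exact.

\begin{theorem}\label{t:sharp}
Let $N\geq1$, $1\leq\ell\leq K$ and $\epsilon>\psi_\ell>0$. There are a matrix $\A$ with $\delta_{NK+1}=\delta$, a signal $\x$ with $|\Omega|=K$ and $\xm=1$, and a vector $\vv$ with $\|\vv\|_2<\epsilon$, such that
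\[
|\Gamma_{K-\ell}|=|\Gamma_{K-\ell+1}|=\ell
\]
however ties are broken. If $\ell<K$, they can be chosen so that also $\SNR\cdot\MAR>K(1+\delta)/\epsilon^2$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{ap:sharp}.
\end{IEEEproof}

\begin{remark}
For $\ell=1$ the conclusion says that $\Omega\not\subseteq S_K$. Hence $\psi_1$ cannot be replaced by a larger number in \eqref{e:main} for any $K\geq1$, or in \eqref{e:mainSNR} for any $K\geq2$. This holds for each pair $(N,\delta)$ covered by Theorem~\ref{t:main}. The cases $\ell=1$ and $\ell=K$ together show that the constant in \eqref{e:every} cannot be enlarged either.
\end{remark}

Since $N\geq2$ in Theorem~\ref{t:main}, the set $S_K$ contains incorrect indices. They can be removed at the optimal noise level.

\begin{corollary}\label{c:minimax}
Let $|\Omega|=K$, $\delta_{NK+1}\leq\delta$ and $N\geq N_0(\delta)$. If
\begin{equation}\label{e:minimax}
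\|\vv\|_2<\sqrt{(1-\delta)/2}\;\xm,
\end{equation}
then $\Omega$ is the set of positions of the $K$ entries of $\hat{\x}^K$ that are largest in magnitude. If equality is allowed in \eqref{e:minimax}, then no decoder determines $\Omega$ in all cases.
\end{corollary}

\begin{IEEEproof}
By \eqref{e:N0kappa} and Lemma~\ref{l:psi}(c), $\psi_1\geq\sqrt{\mu/2}$. Theorem~\ref{t:main} therefore gives $\|\hat{\x}^K-\x\|_2<\xm/\sqrt2$. For $i\in\Omega$ and $j\notin\Omega$,
\[
|\hat x_i^K|-|\hat x_j^K|\geq\xm-\sqrt2\,\|\hat{\x}^K-\x\|_2>0 .
\]
For the second claim, take $\A=\sqrt\mu\,\I$, and let $\x$ and $\x'$ be the indicator vectors of $\{1,\ldots,K\}$ and $\{2,\ldots,K+1\}$. The vector $\A(\x+\x')/2$ is at distance $\sqrt{\mu/2}$ from both $\A\x$ and $\A\x'$.
\end{IEEEproof}

Finally, the growth of $N_0(\delta)$ as $\delta\to1$ is optimal up to a constant factor. If $N$ is below a small multiple of $\kappa^{3/2}$, no condition on the noise guarantees recovery for all $K$.

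\begin{theorem}\label{t:range}
Let $\ell=\lceil(4N)^{1/3}\rceil$, $K\geq\ell$ and $\kappa\geq36\ell^2$. There are a matrix $\A$ with $\delta_{NK+1}=\delta$ and a $K$-sparse signal $\x$ such that, with $\vv=\0$ and some way of breaking ties, $\Omega\not\subseteq S_K$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{ap:sharp}.
\end{IEEEproof}

\section{Numerical examples}\label{s:num}

The figures in this section are evaluations of the formulas above, not simulations. The least $N$ admitted by Theorem~\ref{t:main} is as follows.
\[
\begin{array}{c|cccccc}
\delta & 1/15 & 1/8 & 1/4 & 1/3 & 1/2 & 9/10\\ \hline
\lceil N_0(\delta)\rceil & 2 & 3 & 8 & 13 & 24 & 373
\end{array}
\]
Now take $N=3$, $\delta_{NK+1}=1/8$ and $|\Omega|=K$. Condition \eqref{e:old} requires $\SNR\cdot\MAR/K$ to exceed $4.5$ for $K=9$, $10.125$ for $K=45$ and $162$ for $K=144$. It gives no guarantee for $K\geq189$. By Theorems~\ref{t:main} and~\ref{t:sharp}, the exact threshold for this ratio is $(1+\delta)/\psi_1^2\approx1.85$ for every $K\geq2$. The bounds in \eqref{e:bracket} place it between $12/7$ and $36/19$.

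\section{Conclusion}\label{s:con}

When $N\geq N_0(\delta)$, the worst-case noise tolerance of $K$ iterations of gOMP, over all matrices with $\delta_{NK+1}\leq\delta$, is exactly $\psi_1\xm$ for every $K$. This replaces \eqref{e:old} by an RIC bound that is free of $K$ and a bound on $\SNR\cdot\MAR$ whose constant is optimal. The function $N_0$ has the right order as $\delta\to1$, but we do not claim that its constants are optimal. For $2\leq N<N_0(\delta)$ and $\delta<1/\sqrt{K/N+1}$, our results place the threshold for recovery in $K$ iterations between $\min\{\psi_1,\psi_K\}\xm$ and $\psi_1\xm$. We have not determined it when these two numbers differ.

\appendices

\section{Proof of Lemma~\ref{l:one}}\label{ap:one}

Suppose that $W=S_1$ is disjoint from $\Omega$. Put $\g=\g^0$, $q=\ell/N$ and $T=\Omega\cup W$. Let $\boldsymbol{\sigma}$ be supported on $W$, with entries $\sigma_j=\pm1$ such that $\sigma_jg_j=|g_j|$. Then
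\[
\uu=\frac1{\sqrt{1+q}}\Big(\frac{\x}{\|\x\|_2}-\frac{\sqrt\ell}{N}\boldsymbol{\sigma}\Big)
\]
is a unit vector supported on $T$. By $\|\x\|_1\leq\sqrt\ell\|\x\|_2$ and the selection rule,
\begin{equation}\label{e:test}
\sqrt{1+q}\,\langle\uu,\g\rangle\leq\sqrt\ell\Big(\max_{i\in\Omega}|g_i|-\min_{j\in W}|g_j|\Big)\leq0 .
\end{equation}
Let $a=\langle\uu,\x\rangle=\|\x\|_2/\sqrt{1+q}$. Then $\x=a(\uu+\sqrt q\f)$ for a unit vector $\f$ that is orthogonal to $\uu$ and supported on $T$. The numbers $s=\|\A\uu\|_2^2-1$ and $s'=\langle\A\uu,\A\f\rangle$ are the components of $(\A_T^T\A_T-\I)\uu_T$ along $\uu_T$ and $\f_T$. Hence $s^2+s'^2\leq\delta^2$, and \eqref{e:test} gives
\[
0\geq\langle\A\uu,\A\x+\vv\rangle\geq a\Big(1+s-\sqrt{q(\delta^2-s^2)}\Big)-\sqrt{1+s}\,\|\vv\|_2 .
\]
By \eqref{e:psi}, it follows that $\|\vv\|_2\geq\psi_\ell\|\x\|_2/\sqrt\ell$. The hypothesis forces $\psi_\ell>0$, so $\|\vv\|_2\geq\psi_\ell\xm$. This is a contradiction. \hfill$\Box$

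\section{Proof of Lemma~\ref{l:catch}}\label{ap:catch}

Rescale so that $\xm=1$, and suppose to the contrary that
\begin{equation}\label{e:behind}
|S_k\cap\Omega|\leq k-1\qquad(1\leq k\leq K).
\end{equation}
In particular, $S_1\cap\Omega=\emptyset$. Call $k$ \emph{admissible} if $|S_k\cup\Omega|\leq NK+1$, that is, if
\[
|\Gamma_k|\leq N(K-k)+1 .
\]
For such $k$ the RIP is available on $S_k\cup\Omega$. The values $0$ and $1$ are admissible, because $K+N\leq NK+1$. Admissibility of later values will be proved as we go. We treat the two cases of \eqref{e:N0} separately.

\subsection{The case $\delta\leq1/3$}

We compare the decrease of $R_k$ with the square of the entry of rank $N+k+1$ of a perturbed signal. Comparisons of this kind were used for OMP by Livshitz and Temlyakov \cite{LivT14} and by Wang \cite{Wan15}. To lose nothing in the noise level, we first absorb part of the noise into the signal.

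Put $\rho=\delta^{2/3}$ and $a=L/(1-\rho)$. Then $\delta\leq\rho<0.481$ and
\begin{equation}\label{e:Na}
N(1-\rho)^3\geq L^2 .
\end{equation}
Write $\y=\A\z+\w$, where $\z$ is supported on $\Omega$ and $\A_\Omega^T\w=\0$. Let $\eta=\|\z-\x\|_2$ and $\nu=\|\w\|_2/\sqrt\mu$. The decomposition $\vv=\A(\z-\x)+\w$ is orthogonal. By \eqref{e:weak} and the triangle inequality,
\begin{equation}\label{e:etanu}
\eta^2+\nu^2<\frac N{N+1},\qquad \|\z_U\|_2\geq\sqrt{|U|}-\eta\quad(U\subseteq\Omega).
\end{equation}
Relabel the indices so that $\Omega=\{1,\ldots,K\}$ and $|z_1|\geq\cdots\geq|z_K|$, and set
\[
Y_p=\nu^2+\sum_{p<i\leq K}z_i^2\qquad(0\leq p\leq K).
\]

\emph{Step 1: estimates at an admissible $k$.}
Write $S=S_k$, $\Gamma=\Gamma_k$, $\g=\g^k$ and $H=\|\z_\Gamma\|_2^2+\nu^2$. We claim that
\begin{gather}
\mu\|\z_\Gamma\|_2^2-2\delta\nu^2\leq R_k\leq LH,\label{e:R}\\
\|\g_\Gamma-\z_\Gamma\|_2^2\leq\delta^2H.\label{e:gz}
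\end{gather}
By the least squares property, $R_k\leq\|\A_\Gamma\z_\Gamma+\w\|_2^2=\|\A_\Gamma\z_\Gamma\|_2^2+\mu\nu^2\leq LH$.

Next let $T=S\cup\Omega$, $\hh=\z-\hat{\x}^k$ (with $\hat{\x}^0=\0$) and $\bb=\A_S^T\w$. Then $\hh$ is supported on $T$, $\hh_\Gamma=\z_\Gamma$, $\rr^k=\A\hh+\w$ and $\|\bb\|_2^2\leq L\mu\nu^2=(1-\delta^2)\nu^2$. Hence
\[
R_k\geq\mu\|\z_\Gamma\|_2^2+\mu\|\hh_S\|_2^2+2\langle\hh_S,\bb\rangle+\mu\nu^2
\geq\mu\|\z_\Gamma\|_2^2-L\nu^2+\mu\nu^2,
\]
which completes \eqref{e:R}. The vector $(\A_T^T\A_T-\I)\hh_T$ equals $\g_\Gamma-\z_\Gamma$ on $\Gamma$ and $-\bb-\hh_S$ on $S$. Its norm is at most $\delta\|\hh\|_2$, so
\[
\|\g_\Gamma-\z_\Gamma\|_2^2\leq\delta^2\|\z_\Gamma\|_2^2+\big(\delta^2\|\hh_S\|_2^2-\|\hh_S+\bb\|_2^2\big).
\]
The maximum of the bracket over $\hh_S$ is $\delta^2\|\bb\|_2^2/(1-\delta^2)\leq\delta^2\nu^2$. This proves \eqref{e:gz}.

For $p\leq K$ and $U=\Gamma\cap\{1,\ldots,p\}$, we deduce that
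\begin{equation}\label{e:dich}
R_k>aY_p\quad\Longrightarrow\quad\|\g_U\|_2\geq(1-\rho)\|\z_U\|_2 .
\end{equation}
Indeed, if $R_k>aY_p$, then $Y_p<(1-\rho)H$ by \eqref{e:R}. Thus $\|\z_U\|_2^2\geq H-Y_p>\rho H$. Since $\delta=\rho^{3/2}$, \eqref{e:gz} gives $\|\g_U-\z_U\|_2\leq\rho\|\z_U\|_2$.

\emph{Step 2: the failure of the first iteration implies}
\begin{equation}\label{e:start}
K>N\quad\text{and}\quad R_0\leq aY_N .
\end{equation}
Let $\ell=\min\{N,K\}$, $U=\{1,\ldots,\ell\}$, $W=S_1$, $T=\Omega\cup W$ and $\g=\g^0$. Since $W\cap\Omega=\emptyset$, the selection rule gives $\|\g_U\|_2\leq\sqrt{\ell/N}\|\g_W\|_2$. The vector $(\A_T^T\A_T-\I)\z_T$ equals $\g_U-\z_U$ on $U$ and $\g_W-\A_W^T\w$ on $W$. The norms of these two parts therefore add up to at most $\sqrt2\,\delta\|\z\|_2$. Since $\|\A_W^T\w\|_2\leq\nu$ and $\ell\leq N$, we obtain
\[
\|\z_U\|_2\leq\|\g_U-\z_U\|_2+\sqrt{\ell/N}\,\|\g_W\|_2\leq\sqrt2\,\delta\|\z\|_2+\sqrt{\ell/N}\,\nu .
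\]
Suppose that $\delta\|\z\|_2\leq\theta\|\z_U\|_2$ for some $\theta<1/\sqrt2$. Then \eqref{e:etanu} gives $\sqrt\ell\leq\eta+\sqrt{\ell/N}\,\nu/(1-\sqrt2\theta)$. Applying the Cauchy--Schwarz inequality and \eqref{e:etanu} again, we get
\begin{equation}\label{e:theta}
N+1<N/\ell+(1-\sqrt2\theta)^{-2}.
\end{equation}

If $K\leq N$, then $U=\Omega$, $\ell\geq2$, and we may take $\theta=\delta$. Since $\sqrt2\delta=\rho\sqrt{2\rho}\leq\rho$, \eqref{e:theta} and \eqref{e:Na} give $N/2+1<(1-\rho)^{-2}\leq N^{2/3}$. This is false for every $N$. Hence $K>N$ and $\ell=N$.

If $\|\z_U\|_2^2\geq\rho\|\z\|_2^2$, we may take $\theta=\rho$, and \eqref{e:theta} gives $N(1-\sqrt2\rho)^2<1$. This contradicts \eqref{e:Na}, because
\begin{equation}\label{e:elem}
(1-\rho)^3\leq L^2(1-\sqrt2\rho)^2 .
\end{equation}
To check \eqref{e:elem}, note that $(1-\sqrt2\rho)^2-(1-\rho)^3=\rho\big(3-2\sqrt2-\rho(1-\rho)\big)$. For $\rho\leq1/5$ this is nonnegative. For $1/5<\rho<0.481$ it is at least $-0.08\rho$, while $(L^2-1)(1-\sqrt2\rho)^2\geq2\rho^{3/2}/10>0.08\rho$.

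Thus $\|\z_U\|_2^2<\rho\|\z\|_2^2\leq\rho Y_0$, so $Y_N>(1-\rho)Y_0$. By \eqref{e:R}, $R_0\leq LY_0\leq aY_N$, which proves \eqref{e:start}.

\emph{Step 3: if $0\leq k\leq K-N$, $k$ is admissible and $R_k\leq aY_{N+k}$, then}
\begin{equation}\label{e:count}
|\Gamma_k|\leq N(K-N-k+1).
\end{equation}
We have $a-1\geq\delta+\rho\geq2\delta$, so $a+2\delta\leq a^2$. By \eqref{e:Na}, $a^2\leq N(1-\rho)\leq N\mu$. Since $\nu^2\leq Y_{N+k}$, the lower bound in \eqref{e:R} yields
\[
\|\z_{\Gamma_k}\|_2^2\leq\frac{a+2\delta}{\mu}Y_{N+k}\leq NY_{N+k}.
\]
Let $d=K-N-k$, and suppose that $|\Gamma_k|\geq Nd+N+1$. Split $\Gamma_k$ into $N$ sets of size $d$ and a set $U$ of size at least $N+1$. The sum of $z_i^2$ over any $d$ indices of $\Omega$ is at least $Y_{N+k}-\nu^2$. It follows that $\|\z_U\|_2^2\leq N\nu^2$. By \eqref{e:etanu},
\[
\sqrt{N+1}\leq\eta+\sqrt N\nu\leq\sqrt{(N+1)(\eta^2+\nu^2)}<\sqrt{N+1}.
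\]
This contradiction proves \eqref{e:count}.

\emph{Step 4: every $k$ with $0\leq k\leq K-N$ is admissible and satisfies $R_k\leq aY_{N+k}$.}
The case $k=0$ is Step 2. Assume the claim for some $k<K-N$. By \eqref{e:count} and $N\geq2$, we have $|\Gamma_{k+1}|\leq|\Gamma_k|\leq N(K-k-1)$, so $k+1$ is admissible.

Put $p=N+k+1$. If $R_k\leq aY_p$, then also $R_{k+1}\leq aY_p$. Otherwise \eqref{e:dich} applies to $U=\Gamma_k\cap\{1,\ldots,p\}$. By \eqref{e:behind}, $|U|\geq p-k>N$. The selection rule and \eqref{e:Na} then give
\[
\|\g^k_{W_{k+1}}\|_2^2\geq\frac N{|U|}\|\g^k_U\|_2^2\geq N(1-\rho)^2z_p^2\geq Laz_p^2 .
\]
By Lemma~\ref{l:basic}(b), $R_{k+1}\leq aY_{p-1}-az_p^2=aY_p$. This completes the induction.

Now take $k=K-N$, which is at least $1$ by \eqref{e:start}. Then \eqref{e:count} gives $|\Gamma_k|\leq N$, that is, $|S_k\cap\Omega|\geq k$. This contradicts \eqref{e:behind}.

\subsection{The case $\delta>1/3$}

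Here $\kappa>2$ and $N\geq\frac92\kappa^{3/2}$, so $N/\kappa>6$. For $0\leq k\leq K$ define
\[
X_k=\|\x_{\Gamma_k}\|_1,\qquad
Z_k=\|\x_{\Gamma_k}\|_2^2+\frac{R_k-\|\vv\|_2^2}{\mu},\qquad
\Phi_k=\frac{X_k^2}{Z_k}.
\]
We have $Z_k>0$, because $\Gamma_k\neq\emptyset$ by \eqref{e:behind} and $\|\vv\|_2^2<\mu$. The quantity $\Phi_k$ measures the effective number of missing entries. We show that it is large after a failed first iteration, and that under \eqref{e:behind} it stays too large for the run to end.

Let $k$ be admissible and $\hh=\x-\hat{\x}^k$. Expanding $\|\vv\|_2^2=\|\rr^k-\A\hh\|_2^2$ and using $\|\A\hh\|_2^2\geq\mu\|\x_{\Gamma_k}\|_2^2$, as in the strong convexity argument of \cite{Zha11}, we get
\begin{equation}\label{e:Z}
\mu Z_k\leq2\sum_{i\in\Gamma_k}|g_i^k|\,|x_i| .
\end{equation}

\emph{Step 1: $\Phi_1\geq N/\kappa$.}
Let $c=\min_{j\in S_1}|g_j^0|$. Since $\Gamma_1=\Gamma_0=\Omega$, Lemma~\ref{l:basic}(b), \eqref{e:Z} and the selection rule give
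\[
\mu Z_1\leq\mu Z_0-Nc^2/L\leq2cX_1-Nc^2/L\leq LX_1^2/N .
\]

\emph{Step 2: if $k<K$ is admissible and $\Phi_k\geq N/\kappa$, then}
\begin{equation}\label{e:incr}
\Phi_{k+1}\geq\Phi_k+\tfrac43\big(1-|W_{k+1}\cap\Omega|\big).
\end{equation}
Write $W=W_{k+1}$, $J=W\cap\Omega$, $\g=\g^k$ and $c=\min_{j\in W}|g_j|$. By \eqref{e:Z} and the selection rule,
\[
\frac{\mu Z_k}2\leq cX_k+\sum_{i\in J}(|g_i|-c)|x_i| .
\]
Also $\|\g_W\|_2^2\geq Nc^2+\sum_{i\in J}(|g_i|-c)^2$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{e:gW}
\mu^2Z_k^2/4\leq\|\g_W\|_2^2\big(X_k^2/N+\|\x_J\|_2^2\big).
\end{equation}
Let $\lambda=X_k/Z_k$ and $t=\lambda\|\x_J\|_2$. We have $\Phi_k=\lambda X_k=2\lambda X_k-\lambda^2Z_k$ and $\Phi_{k+1}\geq2\lambda X_{k+1}-\lambda^2Z_{k+1}$. Using Lemma~\ref{l:basic}(b) and then \eqref{e:gW}, we find
\[
\Phi_{k+1}-\Phi_k\geq-2\lambda\|\x_J\|_1+t^2+\frac{\lambda^2\|\g_W\|_2^2}{\mu L}
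\geq-2t\sqrt{|J|}+t^2+\frac1{4\kappa\,(1/N+t^2/\Phi_k^2)} .
\]
Now use $2t\sqrt{|J|}\leq\frac43|J|+\frac34t^2$ and $\Phi_k\geq N/\kappa$. With $\tau=t^2+N/\kappa^2$, this gives
\[
\Phi_{k+1}-\Phi_k+\tfrac43|J|
\geq\frac\tau4+\frac{N^2}{4\kappa^3\tau}-\frac N{4\kappa^2}
\geq\frac N{2\kappa^{3/2}}\Big(1-\frac1{2\sqrt\kappa}\Big)
\geq\frac94\Big(1-\frac1{2\sqrt2}\Big)>\frac43 ,
\]
which proves \eqref{e:incr}.

\emph{Step 3: the contradiction.}
Let $d_k=k-|S_k\cap\Omega|$. By \eqref{e:behind}, $d_1=1$ and $d_k\geq1$ for $1\leq k\leq K$. Consider the statement
\begin{equation}\label{e:inv}
1\leq k\leq K-1,\qquad k\text{ is admissible},\qquad \Phi_k\geq N/\kappa+\tfrac43(d_k-1).
\end{equation}
It holds for $k=1$ by Step 1. We show that it passes from $k$ to $k+1$. This is a contradiction, since it is false for $k=K$.

Assume \eqref{e:inv}. Put $\gamma=|\Gamma_k|=K-k+d_k\geq2$ and $\xi=\|\x_{\Gamma_k}\|_2\geq\sqrt\gamma$. By admissibility, $\sqrt{R_k}\geq\sqrt\mu\,\xi-\|\vv\|_2>0$. Since $\|\vv\|_2<\sqrt\mu$, it follows that $Z_k\geq2\xi^2-2\xi$. Together with $X_k^2\leq\gamma\xi^2$, this yields
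\[
\Phi_k\leq\frac{\gamma}{2(1-\gamma^{-1/2})}.
\]
For $\gamma=2$ and $\gamma=3$ the right side is less than $4$, whereas $\Phi_k>6$. Hence $\gamma\geq4$, and so $\Phi_k\leq\gamma$. By \eqref{e:inv}, $d_k\leq\frac34\gamma-3$, and thus
\[
K-k=\gamma-d_k\geq\gamma/4+3 .
\]
Therefore $k+1\leq K-1$. As $N\geq4$, we also have $|\Gamma_{k+1}|\leq\gamma\leq N(K-k-1)$, so $k+1$ is admissible. Finally, $d_{k+1}-d_k=1-|W_{k+1}\cap\Omega|$, so \eqref{e:incr} gives the required bound on $\Phi_{k+1}$. \hfill$\Box$

\section{Proofs of Theorems~\ref{t:sharp} and~\ref{t:range}}\label{ap:sharp}

\subsection{A common embedding}

Each proof constructs a \emph{core} problem. It consists of a square matrix $\B$ of order $\ell+N$, the signal $\x^0=(\1_\ell,\0_N)$ and a noise vector $\vv^0$. The eigenvalues of $\B^T\B$ will lie in $[\mu,L]$, and the largest will equal $L$. We first explain how to obtain a $K$-sparse problem from it.

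Choose a unit vector $\p\in\mathbb{R}^N$ with no zero entry, and let $\CC=(\mu\I+2\delta\p\p^T)^{1/2}$. Let $\A$ be block diagonal, with one block $\B$, with $K-\ell$ blocks $\CC$, and with an identity block of order $(N-1)(\ell-1)$. Then $\A$ is square of order $NK+1$, and $\delta_{NK+1}=\delta$. Let $\x$ equal $\x^0$ on the core, $M^i\e_1$ on the $i$th block $\CC$, and zero on the identity block, where $M\geq1$. Let $\vv$ equal $\vv^0$ on the core and zero elsewhere. Then $|\Omega|=K$ and $\xm=1$.

The correlations on the $i$th block $\CC$ are the entries of $M^i(\mu\e_1+2\delta p_1\p)$, and none of them is zero. Selecting a whole block removes its part of the residual and leaves the other parts unchanged. For large $M$, the first $K-\ell$ iterations therefore select exactly the blocks $\CC$, in decreasing order of $i$. The remaining $\ell$ iterations start from the residual $\B\x^0+\vv^0$ on the core, and the correlations on the identity block are zero throughout.

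\subsection{Proof of Theorem~\ref{t:sharp}}

Let $a=\sqrt{\ell N/(\ell+N)}$, and define the orthonormal vectors
\[
\uu=a\,(\1_\ell/\ell,\,-\1_N/N),\qquad \f=\1_{\ell+N}/\sqrt{\ell+N}.
\]
Then $\x^0=a(\uu+\sqrt{\ell/N}\f)$. Let $s$ attain the minimum in \eqref{e:psi}, and put
\[
\GG=\I+s(\uu\uu^T-\f\f^T)-\sqrt{\delta^2-s^2}\,(\uu\f^T+\f\uu^T).
\]
The eigenvalues of $\GG$ are $1\pm\delta$ on the span of $\uu$ and $\f$, and $1$ on its orthogonal complement. For $t>0$, take $\B=\GG^{1/2}$ and $\vv^0=-t\B\uu/\sqrt{1+s}$, so that $\|\vv^0\|_2=t$.

The correlation vector of the core is $\g=\GG\hh$, where $\hh=\x^0-t\uu/\sqrt{1+s}\neq\0$. It lies in the span of $\uu$ and $\f$, so $\g=(\alpha\1_\ell,\beta\1_N)$ for some $\alpha$ and $\beta$ that depend continuously on $t$. By the choice of $s$,
\[
a(\alpha-\beta)=\langle\uu,\g\rangle=\sqrt{1+s}\,(\psi_\ell-t).
\]
At $t=\psi_\ell$ we have $\langle\uu,\g\rangle=0$, and hence $\ell\alpha=\langle\g,\x^0\rangle=\hh^T\GG\hh>0$. We can therefore fix $t\in(\psi_\ell,\epsilon)$ with $0<\alpha<\beta$. Iteration $K-\ell+1$ must then select the $N$ incorrect columns of the core, which proves the first assertion.

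If $\ell<K$, then as $M\to\infty$,
\[
\SNR\cdot\MAR=\frac{K\|\A\x\|_2^2}{t^2\|\x\|_2^2}\longrightarrow\frac{K(\mu+2\delta p_1^2)}{t^2}.
\]
Since $t<\epsilon$, the limit exceeds $KL/\epsilon^2$ when $p_1^2$ is close enough to $1$. Choosing first $\p$ and then $M$ proves the second assertion. \hfill$\Box$

\subsection{Proof of Theorem~\ref{t:range}}

The definition of $\ell$ gives $\ell^2\leq4N\leq\ell^3$. Hence $\beta=\ell/(2\sqrt N)$ satisfies $1/\ell\leq\beta^2\leq1$. Define $\D\in\mathbb{R}^{\ell\times\ell}$ by $(\D\uu)_1=\beta u_1$ and $(\D\uu)_i=u_i-u_{i-1}$ for $i\geq2$. Put
\[
\w=\frac1N\Big(\1_\ell-\frac\ell2\e_1\Big),\qquad
\B_0=\begin{bmatrix}\D&\0\\ \1_N\w^T&\I_N\end{bmatrix}.
\]
We have $\|\D\|_2\leq2$ and $\|\1_N\w^T\|_2=\beta\leq1$, so $\|\B_0\|_2^2\leq6$. From $u_i=(\D\uu)_1/\beta+\sum_{j=2}^i(\D\uu)_j$ we get $\|\uu\|_2^2\leq2\ell^2\|\D\uu\|_2^2$. For $\hh=(\uu,\uu')\in\mathbb{R}^{\ell+N}$ it follows that
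\[
\|\hh\|_2^2\leq3\|\uu\|_2^2+2\|\1_N\w^T\uu+\uu'\|_2^2\leq6\ell^2\|\B_0\hh\|_2^2 .
\]
The condition number of $\B_0^T\B_0$ is thus at most $36\ell^2\leq\kappa$. We may therefore take $\B=\sqrt L\,\B_0/\|\B_0\|_2$ and $\vv^0=\0$ as the core.

With $c=\ell/(2N)$, we have $\B_0\x^0=(\beta\e_1,c\1_N)$ and $\B_0^T\B_0\x^0=c\1_{\ell+N}$. All columns of the core are tied, so the first iteration on the core may select its last $N$ columns. Up to a scalar factor, the problem that remains has matrix $\D$ and data $\beta\e_1$.

Column $j$ of $\D$ is supported in $\{j,j+1\}$. Once columns $1,\ldots,i$ have been selected, where $0\leq i\leq\ell-2$, the residual is supported in $\{1,\ldots,i+1\}$. Column $i+1$ is then the only unselected column that can have a nonzero correlation. The next iteration may select it together with $N-1$ columns of the identity block, which has enough columns for $\ell-1$ such iterations. After $K$ iterations in total, column $\ell$ of the core has not been selected. \hfill$\Box$

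\end{document}
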